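# A Short Proof of the Stability Bound for Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maurer's theorem bounds the transfer risk of a meta-algorithm which is uniformly stable and returns uniformly stable algorithms. We derive it from a single inequality for an exponentially weighted mean of the estimation error, used once within a task and once across tasks. The argument needs only one-variable calculus, Fubini's theorem and Markov's inequality. It involves no martingale and no bounded differences inequality. It also gives slightly more: the factor $4n\beta'+M$ of the original bound is replaced by its geometric mean with $M$.

## 1 Introduction

We revisit the principal result of Maurer [10], which explains why a learner that has done well on past tasks can be expected to do well on the next one. Our aim is a simpler proof, with no additional hypotheses and no loss in the constants. We first recall the setting.

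**Generalization error bounds.** An algorithm $A$ turns a sample $S=(z_1,\dots,z_m)$, drawn iid from a task $D$, into a hypothesis $A(S)$. Its training loss $l_{emp}(A,S)$ can be observed, while its risk $R(A(S),D)$ cannot. One therefore wants to control the *estimation error*

$$\Delta(S)=R(A(S),D)-l_{emp}(A,S). \tag{1}$$

Bousquet and Elisseeff [4] did this for uniformly stable algorithms, whose losses change little when one training example is removed.

**Meta-Learning.** In the model of Baxter [3] the task is itself random, with a law $\mathcal E$ called the environment. A meta-algorithm $\mathbf A$ sees samples $\mathbf S=(S_1,\dots,S_n)$ from $n$ independent tasks and returns an algorithm $\mathbf A(\mathbf S)$. This algorithm is judged by its transfer risk $\mathbf R(\mathbf A(\mathbf S),\mathcal E)$, the expected loss when it is trained and tested on a fresh task. Two estimation errors arise. The error within the fresh task must be bounded in expectation, and the error across tasks with high probability.

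**The Method.** The established proof first bounds the mean of $\Delta$ and then uses McDiarmid's inequality [11] for the fluctuations. We bound a weighted mean instead. For a uniformly $\beta$-stable algorithm with losses in $[0,M]$ we show that

$$\frac{E[\Delta e^{t\Delta}]}{E[e^{t\Delta}]}\le 2\beta+\left(M\beta+\frac{M^2}{4m}\right)t\qquad\text{for all } t\ge0 .$$

At $t=0$ this is the bound needed within a task. The left side is also the derivative of $\ln E[e^{t\Delta}]$, so one integration leads to the bound needed across tasks.

The inequality holds because a hypothesis trained without $z_i$ is tested without bias on $z_i$, and a weight which varies little with $z_i$ can introduce only a little bias. The closest precedents are the argument of Feldman and Vondrák [7] and the method of Chatterjee [6]. Section 5 describes what is owed to them.

**Results.** We prove the following statement. Inequality (3) is Theorem 1 of [10].

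**Theorem 1** *Let the loss take values in $[0,M]$, and let $\mathbf A$ be a meta-algorithm with these two properties, where a superscript $\setminus i$ removes the $i$-th entry:*

*1. For all $\mathbf S\in(Z^m)^n$, $S\in Z^m$ and $i\le n$,*

$$\left|l_{emp}(\mathbf A(\mathbf S),S)-l_{emp}(\mathbf A(\mathbf S^{\setminus i}),S)\right|\le\beta'.$$

*2. For all $\mathbf S\in(Z^m)^n$, $S\in Z^m$, $z\in Z$ and $i\le m$,*

$$\left|l(\mathbf A(\mathbf S)(S),z)-l(\mathbf A(\mathbf S)(S^{\setminus i}),z)\right|\le\beta.$$

*Fix any environment $\mathcal E$ and $\delta\in(0,1)$. With probability greater than $1-\delta$ in $\mathbf S\sim(\mathbf D_{\mathcal E})^n$,*

$$\mathbf R(\mathbf A(\mathbf S),\mathcal E)\le\frac1n\sum_{i=1}^n l_{emp}(\mathbf A(\mathbf S),S_i)+2\beta'+\sqrt{M(4n\beta'+M)}\sqrt{\frac{\ln(1/\delta)}{2n}}+2\beta, \tag{2}$$

*and in particular*

$$\mathbf R(\mathbf A(\mathbf S),\mathcal E)\le\frac1n\sum_{i=1}^n l_{emp}(\mathbf A(\mathbf S),S_i)+2\beta'+(4n\beta'+M)\sqrt{\frac{\ln(1/\delta)}{2n}}+2\beta. \tag{3}$$

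If $\beta'$ has order $n^{-a}$, the square-root term in (3) tends to zero only for $a>1/2$. The one in (2) does so for every $a>0$.

**Outline of the Paper.** Section 2 fixes the notation. Section 3 proves the weighted inequality and integrates it, and section 4 deduces Theorem 1. These sections use no result from the references. Section 5 compares the proof with earlier ones.

## 2 Definitions and Notation

The notation is that of [10]. As there, all sets and functions that occur are taken to be measurable.

**Learning and Algorithms.** We are given a data space $Z$, a hypothesis space $C$ and a loss $l:C\times Z\to[0,M]$ with $M>0$. An algorithm $A$ maps finite sequences of data to hypotheses. It need not be symmetric.

**Risk and Empirical Loss.** A task is a probability measure $D$ on $Z$. For $c\in C$ and $S=(z_1,\dots,z_m)$ put

$$R(c,D)=E_{z\sim D}[l(c,z)],\qquad l_{emp}(A,S)=\frac1m\sum_{j=1}^m l(A(S),z_j).$$

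**Algorithmic Stability.** We call $A$ *uniformly $\beta$-stable on $Z^m$* if

$$|l(A(S),z)-l(A(S^{\setminus i}),z)|\le\beta\qquad\text{for all } S\in Z^m,\ z\in Z,\ i\le m.$$

**Environments and Transfer Risk.** An environment $\mathcal E$ is a probability measure on the set of tasks. Drawing $D\sim\mathcal E$ and then $S\sim D^m$ gives a sample whose law is denoted by $\mathbf D_{\mathcal E}$. The transfer risk of $A$ is

$$\mathbf R(A,\mathcal E)=E_{D\sim\mathcal E}\,E_{S\sim D^m}[R(A(S),D)].$$

**Meta-Algorithms.** A meta-algorithm $\mathbf A$ maps finite sequences of $m$-samples to algorithms. It is thus an algorithm in the above sense, whose data space is $Z^m$, whose hypotheses are algorithms, and whose loss is $l_{emp}$, again with values in $[0,M]$. Condition 1 of Theorem 1 says precisely that this algorithm is uniformly $\beta'$-stable on $(Z^m)^n$.

## 3 Estimator Prediction Bounds

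In this section we bound the training loss to be expected on a future task. We begin by measuring how far a weight can move a mean.

**Lemma 2** *Let $u$ and $v$ be random variables, $u$ with values in $[0,M]$ and $v$ with values in an interval of length $\epsilon$. Then*

$$E\left[(E[u]-u)\,e^{v}\right]\le\frac{M\epsilon}{4}\,E[e^{v}].$$

**Proof.** By scaling $u$ and shifting $v$ we may assume $M=1$ and $1\le e^v\le e^\epsilon$. With $p=E[u]$ and $q=E[ue^v]/E[e^v]$ the claim is $p-q\le\epsilon/4$. We may suppose $q<p$. Then $u$ is not almost surely constant, so $0<q<p<1$, and

$$\frac{q}{1-q}=\frac{E[ue^v]}{E[(1-u)e^v]}\ge e^{-\epsilon}\frac{p}{1-p}.$$

Taking logarithms,

$$\epsilon\ge\ln\frac{p}{1-p}-\ln\frac{q}{1-q}=\int_q^p\frac{dx}{x(1-x)}\ge4(p-q).\qquad\blacksquare$$

**Proposition 3** *Let $A$ be uniformly $\beta$-stable on $Z^m$, let $S\sim D^m$, and let $\Delta$ be the estimation error (1). Put $\sigma^2=\frac M4\left(4\beta+\frac Mm\right)$. Then for all $t\ge0$*

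$$E\left[\Delta e^{t\Delta}\right]\le(2\beta+\sigma^2t)\,E\left[e^{t\Delta}\right]. \tag{4}$$

**Proof.** Write $\Delta=\frac1m\sum_j g_j$ with $g_j=R(A(S),D)-l(A(S),z_j)$. Choose an index $i$, hold all data except $z_i$ fixed, and let $E_i$ denote expectation in $z_i\sim D$. The hypothesis $c=A(S^{\setminus i})$ is then fixed. Stability, applied to each of the two terms of $g_j$, gives

$$\left|g_j-\big(R(c,D)-l(c,z_j)\big)\right|\le2\beta\qquad\text{for every } j. \tag{5}$$

Averaging (5) over $j$ shows that $\Delta$ is within $2\beta$ of $R(c,D)-\frac1m\sum_j l(c,z_j)$, where only the term $l(c,z_i)/m$ varies. So $\Delta$ stays in an interval of length $4\beta+M/m$.

For $j=i$, (5) gives $g_i\le2\beta+E_i[u]-u$ with $u=l(c,z_i)$. Lemma 2 with $v=t\Delta$ therefore yields

$$E_i\left[g_ie^{t\Delta}\right]\le(2\beta+\sigma^2t)\,E_i\left[e^{t\Delta}\right].$$

Integrate over the remaining data and average over $i$. $\blacksquare$

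**Corollary 4** *Under the same assumptions, for $\delta\in(0,1)$, with probability greater than $1-\delta$,*

$$\Delta\le2\beta+\sqrt{M(4m\beta+M)}\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

**Proof.** Since $\Delta$ is bounded, $\psi(t)=\ln E[e^{t\Delta}]$ can be differentiated under the expectation, and (4) reads $\psi'(t)\le2\beta+\sigma^2t$. As $\psi(0)=0$, we get $\psi(t)\le2\beta t+\sigma^2t^2/2$. For $s=\sigma\sqrt{2\ln(1/\delta)}$ and $t=s/\sigma^2$,

$$\Pr\{\Delta>2\beta+s\}<E\left[e^{t(\Delta-2\beta-s)}\right]\le e^{-s^2/(2\sigma^2)}=\delta .$$

The first inequality is strict because $1_{\{x>0\}}<e^{tx}$ for every real $x$. Inserting the value of $\sigma$ in $s$ gives the claim. $\blacksquare$

Now let $\mathbf A$ satisfy condition 1 of Theorem 1. Apply Corollary 4 to $\mathbf A$, with data space $Z^m$, loss $l_{emp}$, distribution $\mathbf D_{\mathcal E}$, sample size $n$ and stability $\beta'$. With probability greater than $1-\delta$ in $\mathbf S$,

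$$E_{S\sim\mathbf D_{\mathcal E}}[l_{emp}(\mathbf A(\mathbf S),S)]\le\frac1n\sum_{i=1}^n l_{emp}(\mathbf A(\mathbf S),S_i)+2\beta'+\sqrt{M(4n\beta'+M)}\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{6}$$

In the terminology of [10] this is an estimator prediction bound.

## 4 Transfer Risk Bounds for Meta Algorithms

It remains to pass from the left side of (6) to the transfer risk.

**Proof of Theorem 1.** Fix $\mathbf S$. By condition 2, Proposition 3 applies to the algorithm $\mathbf A(\mathbf S)$ and any task $D$. At $t=0$ it states that

$$E_{S\sim D^m}[R(\mathbf A(\mathbf S)(S),D)]\le E_{S\sim D^m}[l_{emp}(\mathbf A(\mathbf S),S)]+2\beta .$$

Integration over $D\sim\mathcal E$ gives, for every $\mathbf S$,

$$\mathbf R(\mathbf A(\mathbf S),\mathcal E)\le E_{S\sim\mathbf D_{\mathcal E}}[l_{emp}(\mathbf A(\mathbf S),S)]+2\beta .$$

Together with (6) this is (2). Since $M\le4n\beta'+M$, (3) follows. $\blacksquare$

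## 5 Comparison to Other Results

We compare the argument first with the established proof of (3), and then with later work on stability, where its ideas originate.

### 5.1 Comparison to the Bounded Differences Proof

The simplest earlier proof of (3) known to us is the original one, whose route is also followed in [1]. It combines Theorem 6 of [10] with Theorem 12 of [4], which in turn rests on McDiarmid's inequality [11]. The table shows what becomes of each step of that proof when it is written out.

| Step in [10], [4], [11] | Here |
|---|---|
| Mean error within a task, through the leave-one-out estimator | The case $t=0$ of (4) |
| Mean error across tasks | No separate step |
| Bounded differences of the error | The average of (5) |
| Hoeffding's lemma | Replaced by Lemma 2 |
| Doob martingale decomposition | Not needed |
| Conditional ranges of the martingale increments | Not needed |
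| Iterated conditioning of the exponential moment | Replaced by integrating a linear function |
| Markov's inequality | Retained |

The saving does not come from proving McDiarmid's inequality in another form. That inequality uses only the fact that each coordinate moves $\Delta$ by at most $b=4\beta+M/m$. From this information one cannot get a value of $\sigma^2$ below $mb^2/4$, which is the variance of $b$ times a sum of $m$ fair coin tosses.

Proposition 3 also uses that $\Delta$ is an average of terms $g_i$, each nearly centred in its own coordinate. The established proof needs this fact too, but only to bound the mean. Using it under the weight $e^{t\Delta}$ makes the martingale unnecessary and gives $\sigma^2=Mb/4$, which is smaller whenever $\beta>0$.

### 5.2 Comparison to Later Stability Bounds

In this subsection $M=1$, and $\gamma$ denotes stability under replacement of one example, so that one may take $\gamma=2\beta$.

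The closest work is that of Feldman and Vondrák [7]. Their Theorem 1.2 gives

$$\Delta\le8\sqrt{(2\gamma+1/m)\ln(8/\delta)}$$

with probability at least $1-\delta$. The order of magnitude in Corollary 4 is therefore theirs, and so is the idea that an exponential preference for samples with large error creates little bias. Building on [2] and [14], they draw many independent samples, select one by the exponential mechanism of differential privacy, bound the expected error of the selected sample, and convert a bound on an expected maximum into a tail bound.

Proposition 3 is a one-sample counterpart of their selection lemma. It dispenses with the copies, the selection and the maximum. It also retains the constants required for (3), which their bound does not give when $\beta'$ is small. According to [8], the same order has been derived in other ways, among them a moment generating function argument of Weinberger and Rakhlin that starts from the second moment bound of [7]. We know those derivations only from this report.

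The other ingredients also have precedents. Bounding $E[\Delta e^{t\Delta}]$ one coordinate at a time and integrating is the pattern of Chatterjee's concentration method [6]. Approximating $\Delta$ by an average of conditionally centred terms is used in [7] and by Bousquet, Klochkov and Zhivotovskiy [5]. Lemma 2 expresses the familiar fact that a bounded likelihood ratio moves log-odds by a bounded amount, and related comparisons of prior and posterior means appear in [9]. Our contribution is the combination of these ideas into the short proof of (4), with constants good enough for Theorem 1.

Better orders than that of Corollary 4 are known. After [8] and [5], Nguyen-Cung and Nguyen [12], [13] obtained the optimal order $\gamma\ln(1/\delta)+\sqrt{\ln(1/\delta)/m}$. These proofs are considerably longer, and their stated constants do not yield (3) for small $\beta'$.

## 6 Conclusion

Both levels of Maurer's theorem follow from inequality (4): its value at zero controls the error within a task, and its integral controls the error across tasks. We leave open whether a similarly short weighting argument can reach the optimal order of [12].
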